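\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\X}{\mathbf{X}}
\renewcommand*{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Discovery of Privacy Regions under\\ Semi-Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-Local Differential Privacy (SLDP) protects each user within a cell of a data-dependent $k$-anonymous partition. Kroshnin and Suvorikova proved that this partition can be estimated over a public channel with an $(\eps,\delta)$ guarantee that does not degrade with depth. To split a cell with $n$ users, their protocol needs every child to exceed $k$ users by a margin of order $\sqrt{n\log(1/\delta)}/\eps$. We give a protocol with a stronger privacy guarantee and an optimal margin. The guarantee is two-sided and holds for every $\eps\ge0$, and the output is never finer than the true partition. The margin is $O(1/\delta+\sqrt{k/\delta})$ for all $n$ and $\eps$, and is smaller when the budget $\eps$ permits. For $k\ge2$ and $\delta$ below a constant, we prove a lower bound for all interactive protocols that matches our margin up to a factor independent of $n,k,\eps,\delta$. For binary splits we also determine the leading constant in the moderate-deviation range.
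\end{abstract}

\section{Introduction}
Private analysis of spatial data is most accurate when dense areas are resolved finely. With a trusted curator, a suitable partition can be computed from the raw records \cite{privtree}. Semi-Local Differential Privacy (SLDP), introduced by Kroshnin and Suvorikova \cite{KS}, dispenses with the curator and protects a record only against moves inside its cell of a $k$-anonymous partition. Their main result \cite[Theorem 4.1]{KS} states that an interactive protocol for estimating this partition is $(\eps,\delta)$-SLDP at any depth.

The price of that guarantee is a safety margin. A cell with $n$ users is split only if each child appears to hold about $k+\sqrt{n\log(1/\delta)}/\eps$ users. A child with far more than $k$ users can therefore stop the refinement of a crowded cell, even at the root.

This leads us to ask: \emph{what is the smallest margin at which the SLDP guarantee can be achieved?} We construct a new protocol and prove that its margin is optimal. In the summary below, the number of children and the success probability are fixed.
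\begin{itemize}
\item \textbf{A stronger privacy theorem.} Our protocol is $(\eps,\delta)$-SLDP at any depth, for every $\eps\ge0$, and in both directions of the asymmetric adjacency relation. With probability one it splits no true privacy region (Theorem~\ref{thm:privacy}).

\item \textbf{A smaller margin.} For $\eps\le1$, a margin of order
\[
\min\Bigl\{\frac{\sqrt{n(1+L)}}{\eps},\ \frac1\delta+\sqrt{\frac k\delta}\Bigr\}
\]
suffices, where $L\le\log(1/\delta)$ is given in \eqref{eq:L}. The second term depends on neither $n$ nor $\eps$. The expression for general $\eps$ is \eqref{eq:G}.

\item \textbf{A matching lower bound.} For $k\ge2$ and $\delta$ below a constant, no protocol improves on this margin by more than a constant factor, however many rounds it uses (Theorem~\ref{thm:optimal}). In particular, $\eps$ can be set to zero, but $\delta$ cannot.

\item \textbf{The leading constant.} For binary splits and $1\ll L\ll ne^{-\eps}$, the optimal margin is asymptotic to $\sqrt{2nLe^\eps}/(e^\eps-1)$, and our protocol attains it (Theorem~\ref{thm:sharp}).
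\end{itemize}

\paragraph{Organization of the paper.} Section~\ref{sec:background} recalls the model and earlier work. Section~\ref{sec:method} defines the margin and describes the protocol. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:examples} evaluates the bounds in several regimes.

\section{Background}
\label{sec:background}
Let $\X=(X_1,\dots,X_N)\in\mathcal X^N$ be the users' records. Fix a hierarchy $\mathcal P$ of nonempty measurable cells with root $\mathcal X$ and depth $T\ge1$, in which every cell of depth less than $T$ is partitioned into $q\ge2$ children. The \emph{canonical partition} $\mathcal F^*(\X)$ is obtained from the root by splitting a cell whenever each of its children holds at least $k$ records. The \emph{privacy region} $U_i^*(\X)$ is the cell of $\mathcal F^*(\X)$ containing $X_i$.

The users and an honest-but-curious server communicate over a public channel. A \emph{protocol} posts a bounded number of messages, with values in standard Borel spaces, one at a time. The past messages determine who speaks next. The law of a user's message depends on the past messages and on that user's record, and the law of a server message depends on the past messages only. This covers simultaneous messages, which can be serialized. It also covers private memory, since the parties' coins remain independent given the past messages. We write $O(\X)$ for the transcript of all messages.

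\begin{definition}[SLDP \cite{KS}]
A protocol is $(\eps,\delta)$-SLDP if
\begin{equation}
\label{eq:sldp}
\P\{O(\X)\in A\}\le e^\eps\,\P\{O(\X')\in A\}+\delta
\end{equation}
for every measurable $A$, every $\X$, and every $\X'$ obtained by replacing one record $X_i$ with a point of $U_i^*(\X)$.
\end{definition}
The adjacency is not symmetric, because $\mathcal F^*(\X')$ may be finer than $\mathcal F^*(\X)$. We call the guarantee \emph{two-sided} if, for the same pairs, \eqref{eq:sldp} also holds with $O(\X)$ and $O(\X')$ exchanged.

\begin{example}[The Laplace protocol \cite{KS}]
\label{ex:KS}
Each of the $n$ users of a cell reports its $q$ membership indicators with Laplace noise. The cell is split if all noisy counts exceed $k$ by
\[
\eps^{-1}\bigl(\sqrt{2n\,x(\delta)}+6x(\delta)\bigr),\qquad x(\delta)\asymp\log(1/\delta).
\]
The reports of the next round then reveal each user's child. A move changes two indicators, so noise of scale $1/\eps$ costs $2\eps$ in a round. This factor does not affect our comparisons.
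\end{example}

We know of no earlier lower bound for SLDP. Under Local Differential Privacy (LDP), a gap of order $\sqrt n$ is needed for threshold and counting problems \cite{BNO,CSS}, and \cite{JMNR} gives testing lower bounds under full interaction for small $\delta$. These results assume privacy on every dataset. They do not apply to SLDP, where the users of a splittable cell may publish their children exactly.

For one-bit inputs and pure privacy, interactive protocols reduce to randomized response \cite{KOV,VW}. Lyu \cite{Lyu} and Vadhan and Zhang \cite{VZ} extend this to mechanisms that are $(\eps,\delta)$-private against every adversary. Lemma~\ref{lem:sim} below builds on this idea. We need a different statement because SLDP constrains a user only on some datasets, and only on average over the other users' messages.

Our protocol also uses three known ideas. Testing privately that a release is safe goes back to propose-test-release \cite{DL}. Disclosing a record with probability $\delta$ is a standard way to use the additive parameter; see \cite[Claim 6.4]{PAJL}. Finally, we convert a $p$-value into an e-value by a calibrator \cite{VoWa}.

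\section{Methodology}
\label{sec:method}
We consider protocols whose transcript determines a partition $\hat{\mathcal F}(\X)$, obtained from the root by splitting cells of $\mathcal P$. Let $\hat U_i$ be the cell of $\hat{\mathcal F}(\X)$ containing $X_i$. Throughout, $\eps\in[0,\infty)$ and $\delta,\beta\in(0,1)$.

\begin{definition}[Optimal margin]
\label{def:margin}
A protocol is \emph{admissible} if it is $(\eps,\delta)$-SLDP and, for every $\X$, splits each given cell of $\mathcal F^*(\X)$ with probability at most $\delta$. A protocol for $n$ users \emph{has margin} $g\in\{1,2,\dots\}$ if it splits the root with probability at least $1-\beta$ whenever every child of the root holds at least $k+g$ users. The smallest margin of an admissible protocol is denoted by $g^*$.
\end{definition}

The second admissibility condition follows from SLDP whenever the transcript determines the cells $\hat U_i$. Indeed, the event that $\hat U_i$ lies inside the child of $U_i^*(\X)$ containing $X_i$ becomes impossible when $X_i$ moves to another child. The margin requirement is vacuous for $g>n/q-k$. Cells other than the root are treated in Remark~\ref{rem:cells}.

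To describe $g^*$, put
\[
\sigma^2=\frac{e^\eps}{(e^\eps-1)^2},\qquad v=n\sigma^2,\qquad
\ell_v(g)=g\log\Bigl(1+\frac gv\Bigr),\qquad h(g)=\frac{g^2}{k+g}.
\]
Here $v$ is the variance of a count estimated by binary randomized response. Informally, $\ell_v(g)$ is the evidence for a surplus of $g$ users contained in noisy reports, and $p\,h(g)$ is the evidence contained in the exact answers of a fraction $p$ of the users. With $\log_+=\max\{\log,0\}$, define
\begin{gather}
L=\log_+\frac1{\delta\,(1+h(\sqrt v))},\label{eq:L}\\
G=\max\bigl\{1,\min\{g_1,g_2\}\bigr\},\qquad\text{where}\quad \ell_v(g_1)=1+L,\quad h(g_2)=1/\delta.\label{eq:G}
\end{gather}
For $\eps=0$ we set $v=g_1=\infty$, $\ell_v\equiv0$ and $L=0$. Up to absolute constants,
\[
g_2\asymp\frac1\delta+\sqrt{\frac k\delta},\qquad
g_1\asymp\begin{cases}\sqrt{v(1+L)},&1+L\le v,\\[2pt]
(1+L)/\log\bigl(1+\frac{1+L}v\bigr),&1+L>v.\end{cases}
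\]
We will show that $g^*\asymp G$ outside the vacuous range.

\subsection{Discovery by Gradual Disclosure}
Cells are processed from the root downwards. The set $I_F$ of users in a processed cell $F$ is public, and we write $n=|I_F|$. The server first collects noisy reports. It then asks a random sample of users to name their child, with a sample size proportional to the evidence that $F$ can be split. The sample is enlarged for as long as the answers support a split.

\paragraph{Reports.} A user in child $j$ posts a vector $Y_i\in\{0,1\}^q$ drawn from one of two standard $\eps$-LDP randomizers.
\begin{itemize}
\item \emph{$q$-ary randomized response} \cite{extremal} outputs the $j'$-th unit vector with probability proportional to $e^{\eps\mathbf I\{j'=j\}}$.
\item \emph{Unary encoding} \cite{rappor} flips the bits of the $j$-th unit vector independently with probability $1/(1+e^{\eps/2})$.
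\end{itemize}
Let $\theta_1$ be the mean of the $j$-th bit and $\theta_0$ the mean of any other bit. In both cases $\tau:=\theta_1-\theta_0\ge0$ and $\theta_0+\theta_1\le1$. We use the randomizer with the smaller value of $\bar v:=n\theta_1(1-\theta_1)/\tau^2$, and either one if $\eps=0$. Thus
\begin{equation}
\label{eq:vbar}
\bar v\le\min\{(q-1)v,\ 4n/\eps^2\}.
\end{equation}
For $q=2$ the choice is binary randomized response, and $\bar v=v$.

\paragraph{Evidence.} Let $B$ be the sum of independent $\Bin(k,\theta_1)$ and $\Bin(n-k,\theta_0)$ variables, and let $\Psi(s)=\P\{B\ge s\}$. We use the calibrator
\[
w(\pi)=\frac{2}{\pi\,(2+\log(1/\pi))^2},\qquad 0<\pi\le1.
\]
It is decreasing, has integral one, and satisfies $w(\pi)\ge\max\{\frac12,\frac13\pi^{-1/2}\}$. The sample grows along the sequence $m_0=1$, $m_{r+1}=2^{m_r}$.

Algorithms~\ref{alg:client} and~\ref{alg:server} give the two sides of the protocol. Neither uses $g$ or $\beta$, and each level of the hierarchy takes $O(\log^*(3/\delta))$ rounds.

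\begin{algorithm}[ht]
\caption{Client side, user $i\in I_F$}
\label{alg:client}
\begin{algorithmic}
\STATE $j\gets$ index of the child of $F$ containing $X_i$
\STATE When asked for a report, post $Y_i$
\STATE The first time the server announces a level $p_r\ge u_i$, \emph{disclose}, that is, post $j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Server side, cell $F$ with children $F_1,\dots,F_q$}
\label{alg:server}
\begin{algorithmic}
\STATE If $F$ has depth $T$ or $n<qk$, add $F$ to $\hat{\mathcal F}$ and return
\STATE Collect the reports and set $S_j\gets\sum_{i\in I_F}Y_{ij}$, \ $\pi\gets\Psi(\min_jS_j)$, \ $W\gets w(\pi)$
\STATE Post fresh independent labels $u_i\sim\mathrm{Unif}(0,1)$, $i\in I_F$
\FOR{$r=0,1,2,\dots$}
\STATE Announce $p_r\gets\min\{1,\frac23\delta Wm_r\}$
\STATE $Z_{j,r}\gets$ number of users in $F_j$ with $u_i\le p_r$, for $j\in[q]$
\IF{$p_r=1$ and $\min_jZ_{j,r}\ge k$}
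\STATE Split $F$, process its children, and return
\ELSIF{$p_r=1$ or $\min_j\sqrt{Z_{j,r}}<\sqrt{kp_r}+\sqrt{m_r}$}
\STATE Add $F$ to $\hat{\mathcal F}$ and return
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
\label{sec:theory}
We first prove the privacy guarantee, then bound the margin of the protocol, and finally show that this margin is optimal. For $\lambda\ge1$, the definitions and the concavity of the logarithm give
\begin{equation}
\label{eq:scale}
\lambda f(g)\le f(\lambda g)\le\lambda^2f(g)\ \text{ for }f\in\{h,\ell_v\},\qquad
\ell_{\lambda v}\ge\ell_v/\lambda,\qquad \ell_v(g)\le g^2/v.
\end{equation}

\subsection{Privacy}
We begin with the concentration bounds for the two phases.

\begin{lemma}
\label{lem:conc}
(i) If $Z$ is binomial with mean $\mu$, then for $t>0$,
\[
\P\{\sqrt Z\ge\sqrt\mu+\sqrt t\}\le e^{-2t},\qquad
\P\{\sqrt Z\le\sqrt\mu-\sqrt t\}\le e^{-t}.
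\]
(ii) Let $\eps>0$, and let $S$ be a sum of $n$ independent Bernoulli variables with means in $\{\theta_0,\theta_1\}$. For $0\le t\le n$ and either sign, $\P\{\pm(S-\E S)\ge\tau t\}\le e^{-\ell_{\bar v}(t)/5}$.
\end{lemma}
\begin{proof}
(i) The Chernoff bound for the tail beyond $z$ has exponent $z\log(z/\mu)-z+\mu$. This is at least $2(\sqrt z-\sqrt\mu)^2$ for $z\ge\mu$, and at least $(\sqrt z-\sqrt\mu)^2$ for $z\le\mu$.

(ii) Since $\theta_0\le\theta_1\le1-\theta_0$, the variance of $S$ is at most $V=n\theta_1(1-\theta_1)=\tau^2\bar v$. By Bennett's inequality \cite[Theorem 2.9]{BLM}, each tail is at most $\exp\{-\frac{\tau t}2\log(1+\tau t/V)\}$. If $\tau\ge1/2$, the exponent is at least $\ell_{\bar v}(t)/4$. Otherwise $\tau\le\theta_1\le3/4$, so $\tau t/V\le4$. As $\log(1+u)\ge2u/5$ on $[0,4]$, the exponent is then at least $t^2/(5\bar v)\ge\ell_{\bar v}(t)/5$.
\end{proof}

The next lemma shows that all stages of disclosure together cost only $\delta$.

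\begin{lemma}
\label{lem:disclose}
Suppose that $F$ is processed and some child of $F$ holds at most $k$ users. Then each $i\in I_F$ discloses at $F$ with probability at most $\delta$.
\end{lemma}
\begin{proof}
Let $F_j$ be such a child. The sum $S_j$ is stochastically dominated by $B$, and $\pi\ge\Psi(S_j)$. Hence $\P\{\pi\le t\}\le t$ for all $t\in[0,1]$. Since $w$ is decreasing, $\E W\le\int_0^1w=1$.

Now condition on the reports, which fixes all levels $p_r$. User $i$ discloses only if $u_i\le p_0$, or if for some $r$,
\[
p_r<u_i\le p_{r+1}\qquad\text{and}\qquad\sqrt{Z_{j,r}}\ge\sqrt{kp_r}+\sqrt{m_r}.
\]
Given $u_i\in(p_r,p_{r+1}]$, the count $Z_{j,r}$ is binomial with mean at most $kp_r$. By Lemma~\ref{lem:conc}(i), the conditional probability of disclosure is at most
\[
\tfrac23\delta W\Bigl(1+\sum_{r\ge0}m_{r+1}e^{-2m_r}\Bigr)
\le\tfrac23\delta W\sum_{m\ge0}(2e^{-2})^m\le\delta W.
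\]
Taking expectations completes the proof.
\end{proof}

\begin{theorem}[The protocol is two-sided SLDP]
\label{thm:privacy}
For all $\eps\ge0$, $k\ge1$, $q\ge2$ and $T\ge1$, Algorithms~\ref{alg:client} and~\ref{alg:server} satisfy two-sided $(\eps,\delta)$-SLDP. The transcript determines the cells $\hat U_i$, and with probability one $\hat U_i\supseteq U_i^*(\X)$ for all $i$. In particular, the protocol is admissible.
\end{theorem}
\begin{proof}
A cell is split only after all its users have disclosed and every child is seen to hold at least $k$ of them. By induction on the depth, every split cell is also split in the canonical partition. This proves the claims about $\hat U_i$.

Let $\X'$ be obtained by moving $X_i$ within $U=U_i^*(\X)$. Let $\mathcal D$ be the set of transcripts in which user $i$ discloses at $U$. If $U$ has depth $T$, then $\mathcal D$ is empty. Otherwise some child of $U$ holds at most $k-1$ records of $\X$, and hence at most $k$ records of $\X'$. By Lemma~\ref{lem:disclose}, $\mathcal D$ has probability at most $\delta$ under both datasets.

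Consider the protocol halted just before user $i$ would disclose at $U$. Up to that moment, no cell strictly inside $U$ has been processed. At each proper ancestor of $U$, the points $X_i$ and $X_i'$ lie in the same child. So every message of the halted protocol has the same conditional law under $\X$ and $\X'$, except for the single report of user $i$ at $U$. The two laws of that report are within a factor $e^\eps$ of each other, and so are the two laws of the halted transcript. Outside $\mathcal D$ the halted and full transcripts coincide. Therefore
\[
\P\{O(\X)\in A\}\le\P\{O(\X)\in A\setminus\mathcal D\}+\delta\le e^\eps\,\P\{O(\X')\in A\}+\delta.
\]
The same argument applies with $\X$ and $\X'$ exchanged.
\end{proof}

\begin{remark}
Suppose that each user afterwards posts one message through a channel that is $\eps'$-LDP on $\hat U_i$. Outside $\mathcal D$, both $X_i$ and $X_i'$ lie in $\hat U_i$, so the same proof gives two-sided $(\eps+\eps',\delta)$-SLDP. Choosing $\eps=0$ leaves the whole multiplicative budget to the downstream task.
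\end{remark}

\begin{remark}
The risk $\delta$ is per user, as in the definition of SLDP. In a large privacy region, some users will typically disclose. They reveal only their child of that region, since the region itself is never split. In Example~\ref{ex:KS}, by contrast, a failure affects all users of the region at once.
\end{remark}

\subsection{Resolution}
We now determine when the protocol splits a cell. Put $J=\log(4q/\beta)$ and note that $J>2$.

\begin{theorem}[Sufficient margin]
\label{thm:resolution}
Suppose that a cell $F$ of depth less than $T$ with $n$ users is processed, and that every child holds at least $k+g$ users. Then $F$ is split with probability at least $1-\beta$ if either
\[
\textup{(a)}\quad\delta h(g)\ge50J,\qquad\text{or}\qquad
\textup{(b)}\quad\ell_{\bar v}(g)\ge120J+40\log_+\frac1{\delta(1+h(g))}.
\]
\end{theorem}
\begin{proof}
We first show that $F$ is split with conditional probability at least $1-\beta/2$, given any reports for which
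\begin{equation}
\label{eq:enough}
\delta W\,(1+h(g))\ge25J.
\end{equation}
If $\delta W\ge3/2$, then $p_0=1$ and $F$ is split. Otherwise $\delta Wh(g)\ge24J$, that is, $p_0h(g)\ge16J$. Note that $\sqrt{k+g}-\sqrt k\ge\frac12\sqrt{h(g)}$. At a stage with $p_r<1$ we have $p_r=m_rp_0$, so
\[
\sqrt{\E Z_{j,r}}-\sqrt{kp_r}-\sqrt{m_r}\ge\sqrt{m_r}\,(2\sqrt J-1)\ge\sqrt{m_rJ}.
\]
By Lemma~\ref{lem:conc}(i), the loop stops at such a stage with probability at most $q\sum_re^{-m_rJ}\le2qe^{-J}=\beta/2$. If it reaches $p_r=1$, the cell is split.

In case (a), condition \eqref{eq:enough} always holds because $W\ge1/2$.

In case (b), write $\ell=\ell_{\bar v}(g)$, so that $\ell_{\bar v}(g/2)\ge\ell/4$ by \eqref{eq:scale}. We have $\E S_j\ge\E B+\tau g$ for every $j$. By Lemma~\ref{lem:conc}(ii), $\min_jS_j\ge\E B+\tau g/2$ except with probability $qe^{-\ell/20}\le\beta/4$. On this event the same lemma, applied to $B$, gives $\pi\le e^{-\ell/20}$. Then $W\ge e^{\ell/40}/3$, and $\delta W(1+h(g))\ge e^{3J}/3\ge25J$.
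\end{proof}

\subsection{Optimality}
For the lower bounds we restrict each user to two possible locations. We first show that any protocol then consists of randomized response followed by rare disclosures.

Let $\theta=1/(1+e^\eps)$. For $x\in\{0,1\}^n$, let $Y$ be obtained by flipping the bits of $x$ independently with probability $\theta$, and let $x^i$ be $x$ with bit $i$ flipped. Write
\[
H(P\|Q)=\sup_A\,\{P(A)-e^\eps Q(A)\}=\int(dP-e^\eps dQ)_+.
\]

\begin{lemma}
\label{lem:sim}
Consider a protocol in which user $i$ holds a bit $x_i$, and let $P_x$ be the law of its transcript. There is a randomized algorithm that receives $Y$, adaptively queries bits of $x$, and has the following properties for every $x$. Its output has law $P_x$, and it queries bit $i$ with probability at most
\[
H(P_x\|P_{x^i})+H(P_{x^i}\|P_x).
\]
\end{lemma}
\begin{proof}
Pad the protocol to a fixed length. Given a history $o$, let $\mu_o$ be the law of the next message if the server speaks, and the average of its two possible laws if a user speaks. These kernels define a law $\mu_t$ on histories of length $t$. With respect to $\mu_t$, the history on input $x$ has density $\prod_i\omega^i_{x_i}(o)$, where $\omega^i_z(o)$ is the product of the densities of the messages of user $i$ on input $z$. The vector $\omega^i=(\omega^i_0,\omega^i_1)$ starts at $(1,1)$, changes only when $i$ speaks, and satisfies
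\begin{equation}
\label{eq:mart}
\int\omega^i(om)\,\mu_o(dm)=\omega^i(o).
\end{equation}

Introduce four states $-,+,0,1$ with vectors
\[
\rho^-=(1-\theta,\theta),\qquad\rho^+=(\theta,1-\theta),\qquad\rho^0=(1,0),\qquad\rho^1=(0,1).
\]
For $\omega\in[0,\infty)^2$ put $c_0(\omega)=(\omega_0-e^\eps\omega_1)_+$ and $c_1(\omega)=(\omega_1-e^\eps\omega_0)_+$. The coordinates of $\omega-(c_0,c_1)$ are within a factor $e^\eps$ of each other. Hence
\[
\omega=\sum_sc_s(\omega)\rho^s
\]
with $c_\pm(\omega)\ge0$. These coefficients are unique for $\eps>0$, and for $\eps=0$ we take $c_-=c_+$.

The algorithm keeps a history $o$ and a state $s_i$ for each user. It maintains the following invariant: on every input $x$, after $t$ steps, the pair $(o,s)$ has density
\begin{equation}
\label{eq:inv}
\prod_ic_{s_i}(\omega^i(o))\,\rho^{s_i}_{x_i}
\end{equation}
with respect to $\mu_t$ and counting measure. Summing over $s$ then shows that the output has law $P_x$. Initially, set $s_i=+$ if $Y_i=1$ and $s_i=-$ otherwise. This satisfies \eqref{eq:inv}, since $(1,1)=\rho^-+\rho^+$. Server messages are drawn from $\mu_o$.

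Suppose that user $i$ speaks at $o$. Write
\[
c_s=c_s(\omega^i(o)),\quad\bar c_s=\int c_s(\omega^i(om))\,\mu_o(dm),\quad
f_\pm=c_\pm-\bar c_\pm,\quad\Delta_z=\bar c_z-c_z\ \ (z=0,1).
\]
The functions $c_0,c_1$ are convex, so $\Delta_z\ge0$ by \eqref{eq:mart} and Jensen's inequality. Also by \eqref{eq:mart},
\begin{equation}
\label{eq:flow}
f_-\rho^-+f_+\rho^+=(\Delta_0,\Delta_1).
\end{equation}
We first update $s_i$ so that its weights change from $c_s\rho^s_{x_i}$ to $\bar c_s\rho^s_{x_i}$.

\emph{Case 1: $f_-,f_+\ge0$.} In state $\pm$, with probability $f_\pm/c_\pm$, query $x_i$ and move to state $x_i$. By \eqref{eq:flow} the new weights are correct, and the query has weight $\Delta_{x_i}$.

\emph{Case 2: $f_-<0$.} The case $f_+<0$ is symmetric. By \eqref{eq:flow}, $f_+>0$ and the numbers
\[
r_z:=\frac{\Delta_z}{f_+\rho^+_z}=1-\frac{|f_-|\rho^-_z}{f_+\rho^+_z}
\]
satisfy $0\le r_0\le r_1\le1$. In state $+$, with probability $f_+/c_+$, draw $\xi\sim\mathrm{Unif}(0,1)$ and move to state $x_i$ if $\xi\le r_{x_i}$, and to state $-$ otherwise. This sends weight $\Delta_{x_i}$ to state $x_i$ and weight $|f_-|\rho^-_{x_i}$ to state $-$, as required. A query is needed only if $\xi\le r_1$, so it has weight $f_+\rho^+_{x_i}r_1\le\Delta_1$.

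After the update, draw the message $m$ with density $c_{s_i}(\omega^i(om))/\bar c_{s_i}$ with respect to $\mu_o$. This restores \eqref{eq:inv}.

It remains to count queries. Let
\[
D_t=\int(c_0+c_1)(\omega^i(o))\prod_{j\ne i}\omega^j_{x_j}(o)\,\mu_t(do).
\]
By \eqref{eq:mart}, histories at which another party speaks contribute nothing to $D_{t+1}-D_t$. Those at which $i$ speaks contribute $(\Delta_0+\Delta_1)\prod_{j\ne i}\omega^j_{x_j}(o)$. So bit $i$ is queried in step $t+1$ with probability at most $D_{t+1}-D_t$. Finally, $D_0=0$, and the last value of $D_t$ equals $H(P_x\|P_{x^i})+H(P_{x^i}\|P_x)$.
\end{proof}

Next we remove the queries, at the cost of multiplying $\delta$ by a constant times $1+h(g)$. The same factor appears in \eqref{eq:enough}. Let $\mathcal T(n',a',d)$ be the following testing problem. We observe $Y\in\{0,1\}^{n'}$, where $x$ is uniform among the strings of weight $a'$ under the null hypothesis, and of weight $a'+d$ under the alternative. Put $\gamma=1-\beta$.

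\begin{lemma}
\label{lem:reduce}
Let $k\ge2$ and $n\ge q(k+g)$, and suppose that an admissible protocol has margin $g$. Put $d=g+2$ and $n_0=n-(q-2)(k+g)$, and let $0<\zeta\le\gamma/16$. Then there are integers $n'\in[(1-\zeta)n_0,n_0]$ and $0\le a'\le\min\{k-2,n'-d\}$, and a randomized test for $\mathcal T(n',a',d)$, with power at least $\gamma/4$ and type~I error
\[
\alpha\le\frac{5000}{\gamma^2\zeta^2}\,\delta\,(1+h(g)).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: restriction to bits.} Let $a=k-2$ and $b=k+g=a+d$. Freeze $b$ users in each of the children $3,\dots,q$ of the root, and attribute their messages to the server. Each of the other $n_0\ge2b$ users is placed at a fixed point of child~1 if $x_i=1$, and at a fixed point of child~2 if $x_i=0$. Run the algorithm of Lemma~\ref{lem:sim}. We write $\P_m,\E_m$ when $x$ is uniform among the strings of weight $m$.

For $|x|=b$, the root is split with probability at least $\gamma$. For $|x|=a$, the root is a cell of the canonical partition both for $x$ and for every $x^i$. It is therefore split with probability at most $\delta$, and both divergences in Lemma~\ref{lem:sim} are at most $\delta$. So bit $i$ is queried with probability at most $2\delta$, on input $x$ and also on input $x^i$.

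For such an $x$, let $\kappa_y$ be the probability that bit $i$ is queried given $Y_i=y$. It is the same for $x$ and $x^i$, since before that query the run depends on $x_i$ only through $Y_i$. Adding the two bounds gives $\kappa_0+\kappa_1\le4\delta$. Let $R_y=\{i:Y_i=y\}$, and let $Q_y$ be the number of distinct queried indices in $R_y$. Then
\begin{equation}
\label{eq:queries}
\E_aQ_y\le4\delta\,\E_a|R_y|,\qquad y=0,1.
\end{equation}

\emph{Step 2: replacing queries by a random sample.} Give the users independent uniform labels in $(0,1)$. Answer the $r$-th new query to $R_y$ with the bit of the member of $R_y$ that has the $r$-th smallest label. Under both $\P_a$ and $\P_b$, the law of $x$ given $Y$ is invariant under permutations within $R_0$ and within $R_1$. So this rule does not change the joint law of $Y$ and the run. Moreover, given $Y$, the run is independent of the sorted label values in $R_0$ and in $R_1$.

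Put $p=\zeta^2/(1+d^2/b)$. Let $M$ be the set of users with label at most $p$, and let $M_y=|M\cap R_y|$. Given $Y$, the variable $M_y$ is $\Bin(|R_y|,p)$ and is independent of $Q_y$. Hence
\begin{equation}
\label{eq:exhaust}
\P_a\{Q_y>M_y\mid Y\}\le\E_a\Bigl[\frac{Q_y}{M_y+1}\Bigm|Y\Bigr]\le\frac{\E_a[Q_y\mid Y]}{p\,(|R_y|+1)}.
\end{equation}

Call $Y$ \emph{typical} if $|R_y|+1\ge\frac\gamma8\E_b|R_y|$ for both $y$. A sum $Z$ of independent Bernoulli variables with total mean $\mu$ satisfies
\[
\E\frac1{Z+1}=\int_0^1\E t^Z\,dt\le\int_0^1e^{-\mu(1-t)}\,dt\le\frac1\mu.
\]
By Markov's inequality, $Y$ is therefore atypical with $\P_b$-probability at most $\gamma/4$. Also $\E_b|R_1|\ge\E_a|R_1|$ and $\E_b|R_0|\ge n_0/2\ge\frac12\E_a|R_0|$. So a typical $Y$ has $|R_y|+1\ge\frac\gamma{16}\E_a|R_y|$.

Let $\varphi=1$ if $Y$ is typical and the run either splits the root or has $Q_y>M_y$ for some $y$. Otherwise let $\varphi=0$. Then $\varphi$ can be computed from $Y$, the sample $\Xi=(M,x_M)$, and independent randomness. By \eqref{eq:queries} and \eqref{eq:exhaust},
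\begin{equation}
\label{eq:phi}
\E_b\varphi\ge\frac{3\gamma}4,\qquad
\E_a\varphi\le\delta+2\cdot\frac{64\delta}{\gamma p}\le\frac{129\,\delta}{\gamma p}.
\end{equation}

\emph{Step 3: fixing the sample.} Under $\P_m$, the numbers of ones and zeros in $x_M$ are independent with laws $\Bin(m,p)$ and $\Bin(n_0-m,p)$. Given these numbers, $\Xi$ is uniform. The likelihood ratio of $\Bin(j-1,p)$ to $\Bin(j,p)$ at $z$ is $(j-z)/(j(1-p))$, and its variance under $\Bin(j,p)$ is $p/(j(1-p))$. Since $p\le1/2$, these two laws are within total variation distance $\sqrt{p/(2j)}$. Summing over the $d$ consecutive values of $j$ that end at $j_0$ gives at most $d\sqrt{2p/j_0}$. We apply this with $j_0=b$ and with $j_0=n_0-a\ge b$. The laws of $\Xi$ under $\P_a$ and $\P_b$ are thus within distance $2\sqrt{2pd^2/b}\le3\zeta$. In addition, $\P\{|M|>\zeta n_0\}\le p/\zeta\le\zeta$.

Let $\nu$ be the pointwise minimum of the two laws of $\Xi$, restricted to $|M|\le\zeta n_0$. Its mass is at least $1-4\zeta\ge1-\gamma/4$. By \eqref{eq:phi},
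\[
\sum_\xi\nu(\xi)\,\E_b[\varphi\mid\Xi=\xi]\ge\gamma/2.
\]
So the values $\xi$ with $\E_b[\varphi\mid\Xi=\xi]\ge\gamma/4$ have $\nu$-mass at least $\gamma/4$. By \eqref{eq:phi} again, one of them has $\nu(\xi)>0$ and
\[
\E_a[\varphi\mid\Xi=\xi]\le\frac{516\,\delta}{\gamma^2p}\le\frac{5000}{\gamma^2\zeta^2}\,\delta\,(1+h(g)),
\]
where we used $d^2/b\le9h(g)$. Given $\Xi=\xi$, the vector $Y_M$ has the same law under both hypotheses and is independent of the other coordinates. Those coordinates form the problem $\mathcal T(n_0-|M|,\,a-|x_M|,\,d)$, and $\varphi$ is the required test.
\end{proof}

We can now identify the optimal margin.

\begin{theorem}[Optimal margin]
\label{thm:optimal}
There are constants $\delta_0=\delta_0(\beta)>0$ and $c=c(q,\beta)>0$ such that, for all $n$, all $k\ge2$, all $\eps\ge0$ and all $\delta\le\delta_0$,
\[
\min\{c\,G,\ n/q-k\}\ \le\ g^*\ \le\ \lceil120\,qJ\,G\rceil.
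\]
Algorithms~\ref{alg:client} and~\ref{alg:server} achieve the upper bound for every $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $g\ge120qJG$. If $g_2\le g_1$, then \eqref{eq:scale} gives condition (a) of Theorem~\ref{thm:resolution}. Suppose that $g_1<g_2$. Since $1\le\ell_v(g_1)\le g_1^2/v$, we have $g\ge\sqrt v$, so the logarithm in condition (b) is at most $L$. By \eqref{eq:vbar} and \eqref{eq:scale}, $\ell_{\bar v}(g)\ge\ell_v(g)/q\ge120J(1+L)$. Thus (b) holds.

\emph{Lower bound.} Suppose that an admissible protocol has margin $g\le n/q-k$. Apply Lemma~\ref{lem:reduce} with $\zeta=\gamma/16$. We have $a'\le n_0/2$ and $n_0\ge2n/q$, so $n'-a'\ge n_0/4\ge n/(2q)$. The integer $m=\lfloor(n'-a')/d\rfloor$ is positive, and hence $m\ge n/(4qd)$.

Both hypotheses of $\mathcal T(n',a',d)$ can be generated as follows. Write $a'$ ones, then $d$ blocks of $m$ zeros, and fill up with zeros. Under the alternative, change one uniformly chosen position of each block to one, independently across blocks. Apply randomized response, and then a uniform permutation.

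Before the permutation the blocks are independent. The likelihood ratio of a block is the average of the $m$ variables $e^{\eps(2Y_i-1)}$. Under the null these are independent, with mean $1$ and variance $1/\sigma^2$. By data processing and the inequality $\mathrm{KL}\le\log(1+\chi^2)$,
\[
\mathrm{KL}(\text{alternative}\,\|\,\text{null})\le d\log\Bigl(1+\frac1{m\sigma^2}\Bigr)\le d\log\Bigl(1+\frac{4qd}v\Bigr)\le36q\,\ell_v(g).
\]
Data processing through the test shows that this divergence is at least $\frac\gamma4\log\frac1\alpha-\log2$. Together with the bound on $\alpha$, this gives
\begin{equation}
\label{eq:necessary}
\delta\,(1+h(g))\,e^{K\ell_v(g)}\ge c_*,\qquad
K=\frac{144q}\gamma,\qquad c_*=\frac{2^{-4/\gamma}\gamma^4}{256\cdot5000}.
\end{equation}

Set $\delta_0=c_*^2/6$ and $c=\min\{c_*^2/6,\,1/(2K+1)\}$. Assume for contradiction that $g<c\min\{g_1,g_2\}$. By \eqref{eq:scale},
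\[
\ell_v(g)\le c(1+L),\qquad\delta(1+h(g))\le\delta+c\le c_*^2/3.
\]
We also claim that $\delta(1+h(g))\le e^{\ell_v(g)-L}$. For $L=0$ this follows from the last display. For $L>0$, \eqref{eq:scale} and Bernoulli's inequality, which applies because $g\ge1$, give
\[
\delta(1+h(g))\le\delta(1+h(\sqrt v))\,(1+g^2/v)\le e^{-L}(1+g/v)^g=e^{\ell_v(g)-L}.
\]
Taking the geometric mean of the two bounds on $\delta(1+h(g))$, we obtain
\[
\delta(1+h(g))\,e^{K\ell_v(g)}\le\frac{c_*}{\sqrt3}\exp\Bigl\{\bigl(K+\tfrac12\bigr)c(1+L)-\frac L2\Bigr\}\le c_*\sqrt{e/3}<c_*.
\]
This contradicts \eqref{eq:necessary}. Since also $g\ge1$, we conclude that $g\ge cG$.
\end{proof}

Lemma~\ref{lem:reduce} loses nothing in $\eps$, and for $q=2$ it loses only an arbitrarily small fraction of the users. This allows us to find the leading constant. We use Kolmogorov's exponential bounds \cite[Theorem 5.2.2]{Stout} in the following form. Consider a sequence of sums $S$ of independent $[0,1]$-valued variables, with variances $V$. Then
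\begin{equation}
\label{eq:mdp}
\log\P\{S-\E S\ge s\}=-(1+o(1))\frac{s^2}{2V}\qquad\text{if }\ \frac s{\sqrt V}\to\infty\ \text{ and }\ \frac sV\to0.
\end{equation}

\begin{theorem}[Leading constant]
\label{thm:sharp}
Let $q=2$ and fix $\beta$. Consider a sequence of parameters $(n,k,\eps,\delta)$ with $k\ge2$, $L\to\infty$, $L=o(ne^{-\eps})$ and $n\ge2(k+\sqrt{2vL})$. Then
\[
g^*=(1+o(1))\sqrt{2vL},
\]
and Algorithms~\ref{alg:client} and~\ref{alg:server} have margin $(1+o(1))\sqrt{2vL}$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and put $\bar g=\sqrt{2vL}$. Here $\tau=1-2\theta$, and each of $S_1,S_2,B$ has variance $V=n\theta(1-\theta)=\tau^2v\ge ne^{-\eps}/4$. Thus $L=o(V)$ and $\bar g\to\infty$, and \eqref{eq:mdp} applies to deviations of order $\tau\bar g=\sqrt{2VL}$. Recall also that $\delta(1+h(\sqrt v))=e^{-L}$.

\emph{Upper bound.} Let $g=\lceil(1+2\eta)\bar g\rceil$, and suppose that both children hold at least $k+g$ users. By Chebyshev's inequality, $\min_jS_j\ge\E B+(1+\eta)\tau\bar g$ with probability at least $1-1/(\eta^2L)$. On this event \eqref{eq:mdp} gives $\log(1/\pi)\ge((1+\eta)^2-o(1))L$, so eventually $W\ge e^{(1+\eta)L}$. Since $g\ge\sqrt v$, we get $\delta W(1+h(g))\ge e^{\eta L}$. Hence \eqref{eq:enough} eventually holds on this event, and the root is split with probability at least $1-\beta/2-o(1)$.

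\emph{Lower bound.} Suppose that, along a subsequence, an admissible protocol has margin $g=\lfloor(1-\eta)\bar g\rfloor$. Apply Lemma~\ref{lem:reduce} with $\zeta=\min\{\eta,\gamma/16\}$, noting that $n_0=n$. By \eqref{eq:scale}, $h(g)\le2L\,h(\sqrt v)$. So the resulting test has $\alpha=O(Le^{-L})$.

Let $\P_0$ and $\P_1$ be the null and alternative laws in $\mathcal T(n',a',d)$. Their likelihood ratio $\Lambda(y)$ is proportional to $e_{a'+d}(\lambda)/e_{a'}(\lambda)$, where $\lambda_i=e^{\eps(2y_i-1)}$ and $e_j$ is the $j$-th elementary symmetric polynomial. The derivative of this quotient in $\lambda_i$ has the sign of $e_{a'+d-1}e_{a'}-e_{a'+d}e_{a'-1}$, evaluated at the other variables. This is nonnegative, because $(e_j)_j$ is log-concave by Newton's inequalities. Hence $\Lambda$ is a nondecreasing function of $|y|$.

Put $s=\E_1|Y|+\sqrt{8V/\gamma}$, so that $\P_1\{|Y|>s\}\le\gamma/8$ by Chebyshev's inequality. For $|y|\le s$, monotonicity gives $\Lambda(y)\,\P_0\{|Y|\ge s\}\le\P_1\{|Y|\ge s\}\le1$. The event that the test rejects and $|Y|\le s$ has $\P_1$-probability at least $\gamma/8$. Therefore
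\[
\alpha\ge\tfrac\gamma8\,\P_0\{|Y|\ge s\}.
\]
Now $s-\E_0|Y|=\tau d+O(\sqrt V)=(1-\eta+o(1))\sqrt{2VL}$, and the variance of $|Y|$ lies in $[(1-\eta)V,V]$. By \eqref{eq:mdp}, $\alpha\ge e^{-(1-\eta+o(1))L}$, which contradicts $\alpha=O(Le^{-L})$. A protocol with a smaller margin also has margin $g$, so eventually $g^*>g$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
\label{rem:cells}
The lower bounds hold at any cell $F$ of depth less than $T$, with $n$ the number of users in $F$. Freeze the users outside $F$ so that every sibling of $F$ and of its ancestors holds at least $k$ of them; the proofs are then unchanged. For the upper bound, the canonical partition has at most $N$ split cells. Using $\beta/N$ in Theorem~\ref{thm:resolution} therefore makes its conclusion hold at all processed cells simultaneously.
\end{remark}

\begin{remark}
A protocol that is admissible with $\delta=0$ is admissible for every $\delta>0$. Letting $\delta\to0$ in \eqref{eq:necessary} shows that, for $k\ge2$ and any finite $\eps$, it has no margin $g\le n/q-k$. The additive term in the SLDP guarantee thus cannot be removed.
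\end{remark}

\section{Examples}
\label{sec:examples}
We compare the optimal margin with that of Example~\ref{ex:KS}, keeping $q$ and $\beta$ fixed. The comparison is analytical. We have not optimized the numerical constants or the dependence on $q$ and $\beta$.

\begin{example}[Polynomially small $\delta$]
Fix $k\ge2$ and $\eps>0$, and let $\delta=n^{-a}$ with $a>0$. The Laplace protocol needs a margin of order $\sqrt{n\log n}$ for every $a$. Here $L=(a-\frac12)_+\log n+O(1)$, so Theorem~\ref{thm:optimal} gives
\[
g^*\asymp n^a\quad\text{for }a\le\tfrac12,\qquad g^*\asymp\sqrt{n\log n}\quad\text{for }a>\tfrac12.
\]
The improvement is polynomial for $a<1/2$. For $a>1/2$ the order obtained in \cite{KS} is the best possible, and for $q=2$ Theorem~\ref{thm:sharp} gives $g^*\sim\sigma\sqrt{(2a-1)\,n\log n}$.
\end{example}

\begin{example}[An unbalanced root]
Fix $k$ and $\eps>0$, let $\delta=N^{-1/4}$, and suppose that the lightest child of the root holds $\lceil N^{1/3}\rceil$ users. With probability tending to one, the Laplace protocol returns the single cell $\mathcal X$, so later releases need the full LDP noise. By Theorem~\ref{thm:resolution}(a), our protocol splits the root with probability tending to one, even when run with $\eps=0$.
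\end{example}

\begin{example}[Large budgets]
Let $\eps\ge1$ and $ne^{-\eps}\ge\log(e/\delta)$. Then $G=O(e^{-\eps/2}\sqrt{n\log(e/\delta)})$. This bound decreases exponentially in $\eps$, whereas the margin of the Laplace protocol decreases like $1/\eps$.
\end{example}

\end{document}
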